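# What Does a Negligible Timing Leak Cost the Attacker? Query Bounds from Quantile Thresholds under Additive Jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

The timing-leak test SILENT (Dunsche et al., 2025) treats a leak as negligible if selected quantiles of two measured distributions differ by at most $\Delta$. Developers, however, care about how many queries an attack takes. For a constant shift behind Gaussian jitter of size $\sigma$, this number is of order $(\sigma/\Delta)^2$, which suggests a square law.

We compute the worst case over all implementations that meet the threshold. We assume independent queries, additive jitter that is independent of the execution time and has the same distribution for tester and attacker, and no bound on the range of execution times. When the threshold holds at all quantile levels, we prove the following. (1) Behind $J$ exponential hops of mean $a\ge\Delta$, the worst case is $\Theta_J\big((a/\Delta)^{2J/(J+1)}\big)$ queries. This is one instance of a formula that holds, with absolute constants, for every sum of Gaussian and exponential delays. (2) Behind Gaussian jitter, it is asymptotic to $\lambda_0\sigma^2/(\Delta^2\ln(\sigma/\Delta))$ as $\Delta\to0$, where $\lambda_0\approx1.82$. (3) The square law holds if and only if the jitter density is band-limited, which is impossible for a delay that is bounded below. For the delays in (1), we also determine the cost of leaving quantile levels unchecked.

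## 1 Introduction

Timing attacks [20] can be mounted over a network [5], but the network adds noise. Whether a small leak matters therefore depends on how many queries are needed to see it through that noise [10, 19]. Dunsche et al. [11] built the size of the leak into the statistical test. Their tool SILENT takes measured times $X$ and $Y$ for two input classes, a set $K$ of quantile levels and a threshold $\Delta$, and tests

$$H_0:\quad |q_k^X-q_k^Y|\le\Delta\quad\text{for all }k\in K. \tag{1}$$

They study how many measurements the *tester* needs when (1) is false. We study how many measurements the *attacker* needs when (1) is true.

**Thresholds on Measured Times.** The quantiles in (1) are those of the measured times, so they already include the jitter. This is the position of the web pentester in [11], who measures over the same LAN or WAN as an attacker would. Jitter can shrink a large difference in execution times to a tiny difference in quantiles, and the result need not resemble a shift.

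> **RQ1:** If (1) holds at the attacker's position in the network, how many queries does the cheapest attack need?

We answer this up to absolute constants for independent queries and any sum of Gaussian and exponential delays. Let $A(\omega)$ be the modulus of the jitter's characteristic function, and let $\omega_\Delta$ solve $A(\omega)=\Delta\omega$. If $K=(0,1)$, or $K$ is a compact subset of $(0,1)$ with Lebesgue measure $|K|$, the worst case over all execution-time distributions is of order

$$\frac{1}{\Delta^2\omega_\Delta^2+1-|K|}.$$

**Gaussian Jitter.** For Gaussian noise, the cost of attacking a shift is known exactly, so we can ask for an exact comparison.

> **RQ2:** How much cheaper than a shift by $\Delta$ can a leak be if it satisfies (1) at all levels?

As $\Delta\to0$, the factor is $(1+o(1))\ln(\sigma/\Delta)$. Adding a fixed independent delay that is bounded below, however large, does not change the asymptotic cost of the cheapest attack.

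**Designed Delays.** A developer can add random delays on purpose.

> **RQ3:** Is there a jitter distribution for which (1) at all levels guarantees order $\Delta^{-2}$ queries?

Exactly the band-limited densities have this property, and none of them is the density of a nonnegative delay. For $\Delta\le B/e$, the best nonnegative delay of mean at most $B$ guarantees order $B^2/(\Delta^2\ln^2(B/\Delta))$ queries.

**High-level idea.** Quantiles see the integral of the difference between two densities, while the attacker sees the difference itself. A ripple of frequency $\omega$ and relative height $\varepsilon$ moves the quantiles by only about $\varepsilon/\omega$, and the jitter limits $\varepsilon$ to $A(\omega)$. Balancing the two constraints gives an attack. Most of our work goes into proving that no implementation does substantially better, although the densities may be multimodal and arbitrarily close to zero.

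**Contributions.**

- We give an attack for every jitter density and a security bound for every jitter density of bounded variation (Theorem 1).
- We show that these bounds match for sums of Gaussian and exponential delays (Theorem 2).
- We find the exact asymptotic success probability under Gaussian jitter (Theorem 3).
- We characterize the square law and find an order-optimal random delay (Theorem 4).

**Ethical Considerations.** This work is mathematical. No deployed system was measured or attacked.

## 2 Background

**Quantiles.** We write $F_X$ for the distribution function of $X$, $f_X$ for its density, and $q_k^X=\inf\{x:F_X(x)\ge k\}$. For $K=(0,1)$, hypothesis (1) says that the $\infty$-Wasserstein distance is at most $\Delta$. Equivalently,

$$F_X(x)\le F_Y(x+\Delta)\quad\text{and}\quad F_Y(x)\le F_X(x+\Delta)\qquad\text{for all }x. \tag{2}$$

**Query Complexity.** A fair coin selects one of the two classes. The attacker knows both distributions, receives $N$ independent measurements of the selected class, and guesses the coin. We write $N(X,Y)$ for the least $N$ that allows success probability $3/4$.

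**Distances.** Throughout, we use

$$w=\frac{f_X+f_Y}2,\qquad d=\frac{f_X-f_Y}2,\qquad r=\frac dw,\qquad h=\frac{F_X-F_Y}2 .$$

Le Cam's divergence is $D=\int wr^2\in[0,1]$, and the squared Hellinger distance is $H^2(f_X,f_Y)=\int(\sqrt{f_X}-\sqrt{f_Y})^2$. The divergence determines the query complexity up to constants (Appendix A):

$$\frac1{8D}\le N(X,Y)\le\frac3D. \tag{3}$$

**Further Notation.** The Fisher information of a density $v$ is $I(v)=\int v'^2/v$, and $\|v\|_{BV}$ is the total mass of its distributional derivative. An integrable function is *$\omega$-band-limited* if its Fourier transform vanishes outside $[-\omega,\omega]$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 3 Shortcomings of Prior Work

SILENT's guarantees concern the errors of its test, and it makes no claim about query complexity. Several known inequalities bear on our question, but to our knowledge none answers it. Table 1 shows what they yield.

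**Thresholds Before the Jitter.** Suppose that the *execution times* have all quantiles within $\Delta$, and let $f$ be the jitter density. Coupling and convexity then give $H^2\le\Delta^2I(f)/4$, which is the square law whenever $I(f)<\infty$. Arguments of this kind appear in privacy [14, 27] and in mixture models [23]. They do not apply here, because (1) constrains only the noisy times.

**Interpolation Inequalities.** Chae and Walker [6] bound the total variation distance between densities of Sobolev smoothness $J$ by their Wasserstein distance to the power $J/(J+1)$; see also [3]. Total variation $\varepsilon$ excludes only order $1/\varepsilon$ queries. We need Hellinger distance $\varepsilon$, which excludes order $1/\varepsilon^2$.

**Gaussian Mixtures.** Jung and Gao [18] bound the Hellinger distance by total variation to the power $1-o(1)$ for mixing distributions on a fixed compact set. They also show that the $o(1)$ cannot be removed. Chen and Wu [8] use weighted Bernstein inequalities to bound the Fisher divergence by the Hellinger distance, under support or tail conditions. Both results are specific to Gaussian noise, and their constants depend on the support or the tails.

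| Approach | Execution times | $J$ exponential hops | Gaussian jitter |
|---|---|---|---|
| Interpolation [6] | arbitrary | $\gtrsim\Delta^{-J/(J+1)}$ | $\ge\Delta^{-1+o(1)}$ |
| [6] combined with [18] | fixed range | not covered | $\ge\Delta^{-2+o(1)}$ |
| This work | arbitrary | $\asymp\Delta^{-2J/(J+1)}$ | $\sim\lambda_0/(\Delta^2\ln(1/\Delta))$ |

*Table 1: Number of queries guaranteed by (1) at all levels as $\Delta\to0$, for jitter of unit scale.*

## 4 Query Bounds for Relevant Hypotheses

**Assumption 1.** *The measured times are $X=S+Z$ and $Y=T+Z$. The execution times $S$ and $T$ are arbitrary real random variables. The jitter $Z$ is independent of them and has a density $f$. Different queries are independent.*

Fix $f$ and $\Delta>0$. Over all $S,T$ for which (1) holds, define

$$N^*(\Delta,K)=\min N(X,Y),\qquad D^*(\Delta,K)=\sup D .$$

We omit $K$ when $K=(0,1)$. The inequalities (3) carry over to $N^*$ and $D^*$. All proofs are in Appendix B.

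### 4.1 Arbitrary Jitter

Three quantities describe the jitter:

$$A(\omega)=|\mathbb Ee^{i\omega Z}|,\qquad \eta(\Delta)=\sup_{|t|\le\Delta}H\big(f,f(\cdot-t)\big),$$

$$V(\omega)=\inf\big\{\omega\|f-g\|_1+\|f-g\|_{BV}\;:\;g\text{ real and }\omega\text{-band-limited}\big\}.$$

Here $\eta$ measures how visible a pure shift is. Both $A$ and $V$ measure how much detail at high frequencies survives the jitter.

**Theorem 1 (Attack and Security Bound).** *Let Assumption 1 hold and let $\Delta,\omega>0$.*

*(a) We have*
$$D^*(\Delta)\ge\tfrac12\min\{A(\omega),\Delta\omega/2\}^2 .$$
*This remains true with nonnegative execution times if $Z$ is bounded below, and with nonnegative bounded execution times if $f$ is log-concave.*

*(b) If $f$ has bounded variation, then for every measurable $K\subseteq(0,1)$,*
$$\sqrt{D^*(\Delta,K)}\le2\Delta\omega+11\,\eta(\Delta)+\sqrt{1-|K|+2\Delta V(\omega)} .$$

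The attack behind (a) only has to average $\cos(\omega x-\theta)$ over the measured times $x$, for a suitable phase $\theta$.

### 4.2 Network Jitter

A packet passing through a series of stationary M/M/1 queues spends independent exponential times in them [26]. We allow any number of such hops together with Gaussian noise:

$$Z=\sigma G+\sum_{j=1}^Ja_jE_j,\qquad A(\omega)=e^{-\sigma^2\omega^2/2}\prod_{j=1}^J(1+a_j^2\omega^2)^{-1/2}. \tag{4}$$

Here $G$ is standard normal, the $E_j$ are standard exponential, and all are independent. We require $\sigma\ge0$, $J\ge0$, $a_j>0$ and $\sigma+J>0$. Since $A$ decreases from $1$ to $0$, the equation $A(\omega)=\Delta\omega$ has a unique positive solution $\omega_\Delta$.

**Theorem 2 (Network Guarantee).** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold with jitter (4), let $\Delta>0$, and let $K$ be $(0,1)$ or a compact subset of $(0,1)$. Then*

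$$\frac{c}{\Delta^2\omega_\Delta^2+1-|K|}\le N^*(\Delta,K)\le\frac{27}{\Delta^2\omega_\Delta^2+1-|K|}.$$

*The first inequality holds for every measurable $K$. If $K$ is finite, then $N^*(\Delta,K)=1$.*

The constants do not depend on the number of hops or their means. For $\sigma=0$ and $J$ hops of equal mean $a\ge\Delta$, we have $a\omega_\Delta\asymp_J(a/\Delta)^{1/(J+1)}$, and hence

$$N^*(\Delta)\asymp_J(a/\Delta)^{2J/(J+1)} .$$

For three hops, a shift by $\Delta$ needs order $(a/\Delta)^2$ queries. The worst leak with the same threshold needs order $(a/\Delta)^{3/2}$.

### 4.3 Gaussian Jitter

Let $\lambda_0=4\,\Phi^{-1}(3/4)^2\approx1.82$. If $S$ is constant and $T=S+\Delta$, then behind Gaussian jitter the attacker needs exactly $\lceil\lambda_0\sigma^2/\Delta^2\rceil$ queries.

**Theorem 3 (Exact Asymptotics).** *Let Assumption 1 hold with $Z=\sigma G+Z'$, where $\sigma>0$ is fixed and $Z'$ is a fixed random variable that is independent of $G$ and bounded below (for example, $Z'=0$). As $\Delta\to0$,*

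$$D^*(\Delta)\sim\frac{\Delta^2\ln(\sigma/\Delta)}{4\sigma^2},\qquad N^*(\Delta)\sim\frac{\lambda_0\,\sigma^2}{\Delta^2\ln(\sigma/\Delta)} .$$

*More precisely, suppose $N\Delta^2\ln(\sigma/\Delta)/\sigma^2\to\lambda\in(0,\infty)$. Then the supremum of the attacker's success probability with $N$ queries, over all $S,T$ satisfying (1) with $K=(0,1)$, tends to $\Phi(\sqrt\lambda/2)$.*

For a given implementation, extra delay can only hurt the attacker. However, it also lets leakier implementations meet the threshold. Theorem 3 shows that the two effects cancel to first order.

### 4.4 Designed Jitter

**Theorem 4 (Limits of the Square Law).** *Let Assumption 1 hold and let $K=(0,1)$.*

*(a) We have $\liminf_{\Delta\to0}\Delta^2N^*(\Delta)>0$ if and only if $f$ is band-limited.*

*(b) If $Z$ is bounded below, then $N^*(\Delta)=o\big(\Delta^{-2}\ln^{-2}(1/\Delta)\big)$ as $\Delta\to0$.*

*(c) Let $0<\Delta\le B/e$. Every $Z\ge0$ with $\mathbb EZ\le B$ satisfies*
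$$N^*(\Delta)\le\frac{384\,B^2}{\Delta^2\ln^2(B/\Delta)} .$$
*This is attained up to an absolute constant by the sum of $n=\lceil\ln(B/\Delta)\rceil$ independent delays, each uniform on $[0,B/n]$.*

For comparison, a single uniform delay on $[0,B]$ already exposes a shift by $\Delta$ after $O(B/\Delta)$ queries.

## 5 Illustration of Contributions

**Shifts and Ripples.** Consider three hops of mean $a=10\,\mu$s, so that $I(f)=1/a^2$. Any leak whose *execution-time* quantiles differ by at most $\Delta$ has $D\le\Delta^2/(4a^2)$. Table 2 compares this with Theorem 1(a). The entries are evaluations of the two bounds, not measurements.

| $\Delta$ | Chosen $a\omega$ | $D$, threshold on execution times | $D^*$, threshold on measured times | Ratio |
|---|---|---|---|---|
| 100 ns | 3.6 | $\le2.5\cdot10^{-5}$ | $\ge1.6\cdot10^{-4}$ | $>6$ |
| 10 ns | 6.6 | $\le2.5\cdot10^{-7}$ | $\ge5.4\cdot10^{-6}$ | $>21$ |
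| 1 ns | 11.8 | $\le2.5\cdot10^{-9}$ | $\ge1.7\cdot10^{-7}$ | $>69$ |

*Table 2: The same threshold applied before and after the jitter.*

**Choosing Quantile Levels.** By Theorem 2, a guarantee of $N$ queries requires the unchecked levels to have measure $O(1/N)$. A finite grid still helps if the quantiles on it are close in time. Suppose (1) holds at levels $k<k'$ and $q^X_{k'}-q^X_k\le\Delta$. By monotonicity, (1) then holds on all of $[k,k']$ with threshold $2\Delta$, and Theorem 2 applies to the union of these intervals.

**Limitations.** We take (1) as true, whereas a test that fails to reject does not establish it. We also take the jitter distribution as known and ignore clock rounding.

Our attacks are worst-case constructions whose range of execution times may grow as $\Delta$ shrinks. The security bounds hold for every range, but we do not claim that they are sharp for a fixed one.

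Finally, SILENT allows $m$-dependent measurements. Our attacks lie within that model, but our security bounds need independence, and no condition on the marginals can replace it. For independent uniform $U_i$, take $S_i=R\,\mathbf 1\{U_i<U_{i+1}\}$ and $T_i=R\,\mathbf 1\{U_i<1/2\}$. Both sequences are stationary and $1$-dependent, and they satisfy (1) with $\Delta=0$. Two consecutive slow runs have probability $1/6$ in one class and $1/4$ in the other. For large $R$, a constant number of queries therefore suffices.

## 6 Related Work

**Statistical Techniques.** Crosby et al. [10] and Kario [19] measured which timing differences can be resolved over a network. RTLF [12] compares deciles with a controlled type-1 error, and SILENT [11] adds the threshold and dependent data. Ge and Liu [16] analyze SILENT's web data with a sequential test for mean differences above a threshold. Bozzolan et al. [4] build attacks from a queueing model of the server. Random delays as a countermeasure are studied, for example, in [9].

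**Smoothed Transport Distances.** Wasserstein distances between distributions with added noise are studied in [7, 24], with a focus on large-noise limits and empirical convergence.

**Origins of the Proof Ideas.** Oscillating perturbations are standard in lower bounds for deconvolution [13]. The transport step in Theorem 1(b) is modelled on the HWI inequality [25]. The reduction to sums of uniform variables in Lemma 5 follows Bobkov, Chistyakov and Götze [2]. Theorem 4(b,c) builds on the classical limits on the Fourier decay of functions with restricted support, and on the constructions that approach them [17].

## 7 Conclusion

For independent queries and additive jitter, a threshold on all measured quantiles does give a lower bound on the cost of an attack. Unless the jitter is band-limited, this bound is asymptotically weaker than the square law. The loss is a power of the threshold behind a fixed number of exponential hops, and exactly one logarithm behind Gaussian noise. For sums of Gaussian and exponential delays, Theorem 2 converts a query budget into the threshold and the quantile levels that must be checked, up to absolute constants.

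**Future Work.** We have not determined the exact constant for finitely many hops without Gaussian noise, or the sharp rates for a fixed range of execution times. Another open case is an attacker who is closer to the server than the tester and therefore sees only part of the jitter.

## A Standard Facts

**(F1) Distances [2, 21].** Both $\sqrt D$ and $H$ are metrics, and $D\le H^2$. The functionals $H^2$ and $I$ are convex and do not increase under convolution with a probability measure. Moreover, $H^2(v,v(\cdot-t))\le t^2I(v)/4$.

**(F2) Bernstein's inequality [1].** If $g$ is $\omega$-band-limited, then $\|g'\|_1\le\omega\|g\|_1$.

**(F3) Bernstein–Szegő inequality [1].** Let $v$ be entire of exponential type at most $1$, and real with $|v|\le1$ on $\mathbb R$. Then $v^2+v'^2\le1$ on $\mathbb R$.

**(F4) Factorization [1].** A nonnegative $\omega$-band-limited function equals $|\chi|^2$ for some $\chi\in L^2$ with spectrum in $[-\omega/2,\omega/2]$.

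**(F5) Poisson inequality [15].** If $Z\ge0$, its characteristic function extends to a bounded analytic function on the upper half-plane. Hence, for $y>0$,
$$\ln\mathbb Ee^{-yZ}\le\frac1\pi\int\frac{y}{y^2+\omega^2}\ln|\mathbb Ee^{i\omega Z}|\,d\omega .$$

**(F6) Log-concavity [22].** Convolutions of log-concave densities are log-concave. A log-concave density with standard deviation $s$ is unimodal and bounded by $1/s$, and its distribution and survival functions are log-concave.

**Derivation of (3).** The affinity $b=\int\sqrt{f_Xf_Y}=\int w\sqrt{1-r^2}$ lies between $1-D$ and $\sqrt{1-D}$. The best success probability with $N$ queries is $(1+\mathrm{TV}_N)/2$, where $\mathrm{TV}_N$ is the total variation distance between the product measures. By [21],

$$1-e^{-ND/2}\le1-b^N\le\mathrm{TV}_N\le\sqrt{1-b^{2N}}\le\sqrt{2ND}. \tag{5}$$

Comparing both ends with $1/2$ gives $1/(8D)\le N(X,Y)\le\lceil2\ln2/D\rceil\le3/D$.

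We also use that, by Cauchy–Schwarz, every bounded function $\psi$ satisfies

$$\Big(\int\psi\,d\;dx\Big)^2\le D\int\psi^2w\;dx. \tag{6}$$

## B Proofs

### B.1 Proof of Theorem 1(a)

Write $A=A(\omega)$ and assume $A>0$. Fix $\alpha\in(0,1)$ with $\alpha A<\Delta\omega/2$. Let $L\to\infty$ through multiples of $2\pi/\omega$. We give $S$ and $T$ the densities $\mu+\nu$ and $\mu-\nu$, where

$$\nu(t)=\frac\alpha L\cos(\omega t)\,\mathbf 1_{[0,L]}(t),\qquad\mu=\frac\beta L\mathbf 1_{[-\Delta,L+\Delta]}+\mu_1 .$$

The padding $\mu_1\ge0$ is chosen below and has mass $o(1)$. The constant $\beta$ normalizes $\mu$, so $\beta\to1$. For large $L$, both $\mu\pm\nu$ are probability densities.

**Step 1: the difference of the distribution functions.** Put $p(x)=\mathbb P(0\le x-Z\le L)$ and $\rho=\min\{p,1-p\}$. Integrating $\nu$ gives

$$h(x)=\frac{\alpha}{\omega L}\,\mathbb E\big[\sin(\omega(x-Z))\,\mathbf 1\{0\le x-Z\le L\}\big].$$

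Without the indicator, the expectation has modulus at most $A$. Therefore

$$|h|\le\frac\alpha{\omega L}\min\{p,\;A+1-p\}\le\frac\alpha{\omega L}(Ap+2\rho). \tag{7}$$

**Step 2: the padding.** We need

$$(\mu_1*f)(y)\ge\frac{4\rho(x)}{\Delta\omega L}\qquad\text{whenever }|y-x|\le\Delta. \tag{8}$$

Choose $M$ with $\mathbb P(|Z|\le M-\Delta)\ge1/2$, and set

$$\mu_1(t)=\frac8{\Delta\omega L}\sup_{|s|\le M}\rho(t+s).$$

Then (8) holds. To bound the mass, note that $\|\rho'\|_1\le2$, so the supremum has integral at most $\int\rho+4M$. With $\tilde Z$ an independent copy of $Z$,

$$\int\rho\le2\int p(1-p)=2\,\mathbb E\min\{|Z-\tilde Z|,L\}=o(L).$$

Thus $\mu_1$ has mass $o(1)$. If $Z$ is bounded below, so is the support of $\mu$, and a translation makes $S$ and $T$ nonnegative.

For log-concave $f$, a compactly supported padding is available. Let $\Gamma=\min\{F_Z,1-F_Z\}$. Since $p(x)=F_Z(x)-F_Z(x-L)$, we have $\rho(x)\le\Gamma(x)+\Gamma(x-L)$. By (F6), the ratio $F_Z(x-\Delta)/F_Z(x)$ is at most its value at the median for $x$ below the median, and that value is less than $1$. The same argument applies to the upper tail. Hence $\Gamma(x)\le C\,\mathbb P(|Z-x|\le\Delta)$ with $C=C(f,\Delta)$, and (8) holds for

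$$\mu_1=\frac{4C}{\Delta\omega L}\big(\mathbf 1_{[-2\Delta,2\Delta]}+\mathbf 1_{[L-2\Delta,L+2\Delta]}\big).$$

**Step 3: the null hypothesis holds.** For $|y-x|\le\Delta$, the flat part of $\mu$ contributes at least $\beta p(x)/L$ to $w(y)$. For large $L$ we have $\alpha A/\omega\le\beta\Delta/2$. So (7) and (8) give $|h(x)|\le\frac\Delta2w(y)$, and consequently

$$F_Y(x+\Delta)-F_X(x)=\int_x^{x+\Delta}w-h(x)-h(x+\Delta)\ge0 .$$

The same holds with $X$ and $Y$ exchanged, which proves (2).

**Step 4: the attack.** Let $\psi(x)=\cos(\omega x-\theta)$ with $\theta=\arg\mathbb Ee^{i\omega Z}$. Since $\int\nu(t)e^{i\omega t}dt=\alpha/2$, the integral of $\psi$ against $d$ equals $\alpha A/2$. Also,

$$\int\psi^2w\le\frac12+\frac12\Big|\int\mu(t)e^{2i\omega t}dt\Big|=\frac12+o(1).$$

By (6), $D^*(\Delta)\ge(\alpha A)^2/2$. Finally, let $\alpha A$ increase to $\min\{A,\Delta\omega/2\}$. ∎

### B.2 Proof of Theorem 1(b)

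Write $\eta=\eta(\Delta)$ and $\tau=1-|K|$. Let $\Lambda$ have the Laplace density $u(t)=e^{-|t|/\Delta}/(2\Delta)$. A bar marks the quantities that result when $f$ is replaced by $\bar f=f*u$. This extra noise makes the densities comparable at nearby points.

**Step 1: the extra noise costs little.** By the triangle inequality, $H(f,f(\cdot-t))\le\lceil|t|/\Delta\rceil\eta$. Hence

$$\mathbb E\,H^2\big(f,f(\cdot-\Lambda)\big)\le\frac{1+e^{-1}}{(1-e^{-1})^2}\,\eta^2\le4\eta^2. \tag{9}$$

By (F1), each of $f_X,f_Y$ is within Hellinger distance $2\eta$ of its barred version. Therefore

$$\sqrt D\le\sqrt{\bar D}+4\eta. \tag{10}$$

Next, fix $x$ and let $\xi=\sqrt{f(x-\Lambda)}$. Since $\operatorname{sgn}\Lambda$ has mean zero,

$$\Delta|\bar f'(x)|=\Big|\mathbb E\big[\operatorname{sgn}(\Lambda)\big(\xi^2-(\mathbb E\xi)^2\big)\big]\Big|\le2\sqrt{\operatorname{Var}(\xi)\,\bar f(x)} .$$

We have $\operatorname{Var}(\xi)\le\mathbb E(\xi-\sqrt{f(x)})^2$. Squaring, dividing by $\bar f(x)$, integrating and using (9) gives

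$$I(\bar w)\le I(\bar f)\le16\eta^2/\Delta^2. \tag{11}$$

**Step 2: transport.** Let $U$ be uniform on $(0,1)$ and independent of $\Lambda$. Put $\bar X=q_U^X+\Lambda$ and $\bar Y=q_U^Y+\Lambda$. These have the barred distributions, and $|\bar X-\bar Y|\le\Delta$ whenever $U\in K$. The function $\bar r$ is locally Lipschitz with $|\bar r|\le1$, so

$$2\bar D=\mathbb E[\bar r(\bar X)-\bar r(\bar Y)]\le2\tau+\int|\bar r'(x)|\;\mathbb P(U\in K,\ x\text{ lies between }\bar X\text{ and }\bar Y)\,dx .$$

On the event in the integral, both $\bar X$ and $\bar Y$ lie within $\Delta$ of $x$. Its probability is thus at most $\int_{x-\Delta}^{x+\Delta}\bar w$. This is at most $2(e-1)\Delta\bar w(x)$, because $\bar w(x+t)\le e^{|t|/\Delta}\bar w(x)$.

Moreover, $\bar w|\bar r'|\le|\bar d'|+|\bar r||\bar w'|$. Cauchy–Schwarz and (11) now yield

$$\bar D\le\tau+(e-1)\big(\Delta\|\bar d'\|_1+4\eta\sqrt{\bar D}\big). \tag{12}$$

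The remaining norm of $\bar d'$ carries no weight, so ordinary Fourier approximation applies to it.

**Step 3: band-limited approximation.** We have $\bar d=\nu*u*f$, where $\nu=(P_S-P_T)/2$ has total variation norm at most $1$. For an $\omega$-band-limited $g$, write

$$\bar d=\nu*u*g+\nu*u*(f-g).$$

The first term is $\omega$-band-limited, with $L^1$ norm at most $\|\bar d\|_1+\|f-g\|_1$. The derivative of the second has $L^1$ norm at most $\|f-g\|_{BV}$. Using (F2) and $\|\bar d\|_1\le\sqrt{\bar D}$, we obtain

$$\|\bar d'\|_1\le\omega\sqrt{\bar D}+V(\omega).$$

Insert this into (12). Since $x^2\le a+bx$ implies $x\le b+\sqrt a$ for $a,b\ge0$,

$$\sqrt{\bar D}\le(e-1)(\Delta\omega+4\eta)+\sqrt{\tau+(e-1)\Delta V(\omega)} .$$

The claim follows from (10), since $e-1<2$ and $4e<11$. ∎

### B.3 Proof of Theorem 2

The following lemma is also used for Theorem 4.

**Lemma 5.** *Let $Z=Z_0+Z_1+\dots+Z_n$ be a sum of independent variables, with $n\ge0$, and let $\omega>0$. Suppose that for $i\ge1$, the variable $Z_i$ has a unimodal density $f_i\le\omega/s_i$ with $s_i\ge1$, and that*

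$$\prod_{i=1}^n\frac1{es_i}\le\sqrt e\,\Delta\omega. \tag{13}$$

*Then $D^*(\Delta,K)\le C(\Delta^2\omega^2+1-|K|)$ for every measurable $K$, with an absolute constant $C$.*

*Proof.* Rescale time so that $\omega=1$. If $n=0$, then $\Delta\ge e^{-1/2}$, and $D^*\le1$ suffices. Let $n\ge1$. Unimodality gives $\|f_i\|_{BV}\le2/s_i$, so $f$ has bounded variation. By Theorem 1(b), it is enough to prove $V(\Omega)\le C\Delta$ for an absolute constant $\Omega$, and $\eta(\Delta)\le4\Delta$.

*Bound on $V$.* Rescale the density proportional to $(\sin t/t)^4$ to obtain a density $\kappa$ with $\int|t|\kappa(t)\,dt\le1/(2e)$. It is $\Omega$-band-limited for an absolute $\Omega$. The functions $g_i=f_i-f_i*\kappa$ satisfy

$$\|g_i\|_1\le\frac1{es_i},\qquad\|g_i\|_{BV}\le\frac4{s_i}.$$

Define $g$ by $f-g=g_1*\dots*g_n*P_{Z_0}$. The right side has Fourier transform $\hat f\,(1-\hat\kappa)^n$, so $g$ is $\Omega$-band-limited. Placing the derivative on $g_1$ and using (13), we get $V(\Omega)\le(\Omega+4e)\sqrt e\,\Delta$.

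*Bound on $\eta$.* The level sets of $f_i$ are intervals. Thus $f_i$ is a mixture of uniform densities whose random length $\ell_i$ satisfies $\mathbb E[1/\ell_i]=\operatorname{ess\,sup}f_i\le1/s_i$. By (F1), it suffices to bound $H^2=H^2(v,v(\cdot-t))$ for $|t|\le\Delta$, where $v$ is a convolution of $\min\{n,3\}$ uniform densities, and then to average over the independent lengths.

- **Case $n=1$.** Here $H^2\le2\Delta/\ell_1$. By (13), $\eta^2\le2\Delta/s_1\le2e^{3/2}\Delta^2$.

- **Case $n=2$.** Here $v$ is a trapezoid, and direct integration gives
$$\int|v'|^{4/3}v^{-1/3}=\frac{3\min\{\ell_1,\ell_2\}^{2/3}}{\ell_1\ell_2}\le3(\ell_1\ell_2)^{-2/3}.$$
Since $(\sqrt x-\sqrt y)^2\le|x^{3/4}-y^{3/4}|^{4/3}$, it follows that
$$H^2\le\Delta^{4/3}\int|(v^{3/4})'|^{4/3}\le3\Big(\frac{\Delta^2}{\ell_1\ell_2}\Big)^{2/3}.$$
Jensen's inequality and (13) give $\eta^2\le3(\Delta^2/(s_1s_2))^{2/3}\le3e^{5/3}\Delta^2$.

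- **Case $n\ge3$.** Here $v'$ is Lipschitz with constant $M=4/(\ell_1\ell_2\ell_3)$. Since $v\ge0$, Taylor's formula gives $v'^2\le2Mv$. The support has length $\ell_1+\ell_2+\ell_3$, so $I(v)\le8\sum_{i<j\le3}1/(\ell_i\ell_j)$. By (F1), $\eta^2\le6\Delta^2$.

In each case $\eta^2\le16\Delta^2$. ∎

**The lower bound on $N^*$.** Rescale time so that $\omega_\Delta=1$, which means $A(1)=\Delta$. Split the Gaussian term of (4) into independent pieces of variance below $1$. Let each hop with $a_j\ge1$ form a block of its own. All other summands have variance below $1$. Group them greedily into blocks with variance in $[1,2)$, leaving a remainder $Z_0$ with variance below $1$.

Each block $Z_i$ is log-concave with standard deviation $s_i\ge1$. By (F6), it has a unimodal density bounded by $1/s_i$. We now bound the moduli of the characteristic functions at frequency $1$.

- A block consisting of one hop with $a_j\ge1$ contributes $(1+s_i^2)^{-1/2}\ge1/(es_i)$.
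- A Gaussian or exponential summand of variance $s^2$ contributes at least $e^{-s^2/2}$. So a grouped block contributes at least $e^{-1}\ge1/(es_i)$.
- For the same reason, the remainder contributes at least $e^{-1/2}$.

The product of the contributions is $A(1)=\Delta$, which proves (13). Lemma 5 and (3) give the first inequality of the theorem.

**The upper bound on $N^*$.** Theorem 1(a) with $\omega=\omega_\Delta$ gives $D^*(\Delta,K)\ge\Delta^2\omega_\Delta^2/8$. By (3), it remains to prove $D^*(\Delta,K)\ge1-|K|$ for compact $K$.

Choose disjoint nondegenerate closed intervals $I_1<\dots<I_n$ in $(0,1)\setminus K$ whose total length $\tau'$ is as close to $1-|K|$ as we wish. Let $C_0<\dots<C_n$ be the open intervals that make up the rest of $(0,1)$. For uniform $U$ and $R>0$, set

$$(S,T)=\begin{cases}(3iR,\;3iR)&\text{if }U\in C_i,\\ \big((3i-2)R,\;(3i-1)R\big)&\text{if }U\in I_i.\end{cases}$$

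Let $R\to\infty$ and write $C_i=(k_0,k_1)$. Both $F_X(3iR+z)$ and $F_Y(3iR+z)$ converge locally uniformly to $k_0+(k_1-k_0)F_Z(z)$. The function $F_Z$ is continuous, and strictly increasing where $0<F_Z<1$. The set $K\cap C_i$ is compact. Hence $q_k^X-q_k^Y\to0$ uniformly on $K$, and (1) holds for large $R$.

Let $\psi$ equal $1$ within $R/3$ of the points $(3i-2)R$, equal $-1$ within $R/3$ of the points $(3i-1)R$, and vanish elsewhere. Both integrals in (6) tend to $\tau'$, so $\liminf D\ge\tau'$. This proves the bound.

If $K$ is finite, we may take $\tau'>1/2$. The total variation distance is at least the integral of $\psi$ against $d$. It therefore exceeds $1/2$ for large $R$, and one query suffices. ∎

### B.4 Proof of Theorem 3

Rescale so that $\sigma=1$, and put $\omega=\sqrt{2\ln(1/\Delta)}$. We first prove, uniformly over all pairs satisfying (2), that

$$D\le(1+o(1))\frac{\Delta^2\omega^2}8\qquad\text{and}\qquad\int wr^4=O(\Delta^4\omega^4). \tag{14}$$

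For this part we absorb $Z'$ into the execution times. Then $w=\mu*\phi$ and $d=\nu*\phi$, where $\mu$ is a probability measure and $|\nu|\le\mu$. The functions $d$ and $h$ extend to entire functions with $h'=d$ and

$$|d(x+iy)|\le e^{y^2/2}w(x). \tag{15}$$

**Step 1: local control on the real line.** Let $\mathbb E_x$ denote expectation for $\zeta=x-\theta$, where $\theta$ has distribution $\phi(x-\theta)\mu(d\theta)/w(x)$. If $x$ is drawn from $w$, then $\zeta$ is standard normal. For $b>0$ define

$$R_b(x)=\mathbb E_x\exp\Big(\frac{\zeta^2}{2(1+b)}\Big).$$

A Gaussian integral and Jensen's inequality give

$$\int wR_b=\sqrt{1+1/b},\qquad\int wR_4^4\le\sqrt5. \tag{16}$$

Suppose $h(y)\ge0$. By (2), the difference $2h(y)$ is at most $F_X(y)-F_X(y-\Delta)$, and also at most $F_Y(y+\Delta)-F_Y(y)$. Averaging these two bounds, and arguing symmetrically when $h(y)<0$, we obtain

$$|h(y)|\le\frac\Delta2\int\sup_{|s|\le\Delta}\phi(y+s-\theta)\,\mu(d\theta).$$

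Since $\phi(\zeta+s)=\phi(\zeta)e^{-\zeta s-s^2/2}$, taking $y=x+t$ gives

$$|h(x+t)|\le\frac\Delta2\,w(x)\;\mathbb E_x\sup_{|s|\le|t|+\Delta}e^{-\zeta s-s^2/2}. \tag{17}$$

Now use $-\zeta s-s^2/2\le\zeta^2/(2(1+b))+bs^2/2$. Once $e^{b\Delta^2}\le2$, we get for all real $x$ and $t$

$$|h(x+t)|\le\Delta\,w(x)R_b(x)e^{bt^2},\qquad w(x+t)\le w(x)R_b(x)e^{bt^2}. \tag{18}$$

**Step 2: control in a strip.** Fix $x$ and set

$$\Psi(z)=\frac{h(x+z)e^{-bz^2}}{w(x)R_b(x)}.$$

Integrating (15) vertically and using (18) yields

$$|\Psi(t+iy)|\le e^{by^2}\big(\Delta+|y|e^{y^2/2}\big).$$

Thus $\Psi$ is bounded on horizontal strips, and $|\Psi|\le\Delta$ on the real line. Recall that $1/\Delta=e^{\omega^2/2}$. On the lines $|y|=\omega$ we therefore have $|\Psi|\le\Delta e^{(1+2b)\omega^2}$, provided $\Delta$ is below a threshold that depends only on $b$. The three-lines theorem gives $|\Psi(t+iy)|\le\Delta e^{(1+2b)\omega|y|}$ for $|y|\le\omega$.

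In terms of the rescaled function

$$v_x(z)=\frac{2h(x+z/\omega)}{\Delta\,w(x)},$$

this implies

$$|v_x(z)|\le2R_b(x)\exp\Big((1+2b)|\operatorname{Im}z|+\frac{b|z|^2}{\omega^2}\Big)\qquad\text{for }|\operatorname{Im}z|\le\omega^2. \tag{19}$$

With $b=4$, Cauchy's estimates give an absolute constant $C$ such that, for small $\Delta$,

$$|v_x(0)|+|v_x'(0)|+|v_x''(0)|\le CR_4(x). \tag{20}$$

Since $r(x)=\frac{\Delta\omega}2v_x'(0)$, the second part of (14) follows from (16) and (20).

For real $t$ with $s:=|t|/\omega+\Delta\le1$, we also have a sharper bound. By (17), Jensen's inequality and $|\zeta|\le1+\zeta^2/4$,

$$|v_x(t)|\le\mathbb E_xe^{s|\zeta|}\le\big(eR_1(x)\big)^s. \tag{21}$$

**Step 3: a pointwise inequality.** Put

$$Q(x)=v_x'(0)^2-v_x(0)v_x''(0),\qquad\Sigma(x)=\sum_{j\ge1}2^{-j}R_{1/j}(x).$$

By (16), $\int w\Sigma\le2$. We claim that for each fixed $M$, we have $Q(x)\le1+o(1)$ uniformly over all pairs satisfying (2) and all $x$ with $\Sigma(x)\le M$.

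Take any sequence of such pairs and points with $\Delta\to0$. Along it, $R_{1/j}(x)\le2^jM$ for every $j$. By (19) and Montel's theorem, a subsequence of the functions $v_x$ converges locally uniformly to an entire function $v$. The limit satisfies

$$|v(z)|\le2^{j+1}Me^{(1+2/j)|\operatorname{Im}z|}\qquad\text{for every }j,$$

so it has exponential type at most $1$. It is real on $\mathbb R$, and (21) gives $|v|\le1$ there.

By (F3), $v^2+v'^2\le1$ on $\mathbb R$. In particular, (F3) also applies to $v'$ and gives $v'^2+v''^2\le1$. Therefore

$$v'^2-vv''\le\tfrac12(v^2+v'^2)+\tfrac12(v'^2+v''^2)\le1 .$$

Derivatives at $0$ converge along the subsequence, so the claim follows.

The set $\{\Sigma>M\}$ has $w$-measure at most $2/M$. By (16), (20) and Cauchy–Schwarz, it contributes $O(M^{-1/2})$ to $\int w|Q|$. Letting first $\Delta\to0$ and then $M\to\infty$ gives, uniformly,

$$\int wQ\le1+o(1). \tag{22}$$

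**Step 4: integration by parts.** The function $hr=hh'/w$ vanishes at $\pm\infty$, because $|r|\le1$. Its derivative therefore integrates to zero, which gives

$$2D=\int\frac{h'^2-hh''}{w}+\int\frac{hh'w'}{w^2}=\frac{\Delta^2\omega^2}4\int wQ+\frac{\Delta^2\omega}4\int v_x(0)v_x'(0)\,w'(x)\,dx .$$

All terms are integrable by (16), (20) and $I(w)\le I(\phi)=1$. The same bounds show that the last integral is $O(1)$. Together with (22), this completes the proof of (14).

**Step 5: the matching attack.** After a translation, $Z'\ge0$. Let $A_0(\xi)=|\mathbb Ee^{i\xi Z'}|$. By (F5) with $y=1$, the nonnegative function $-\ln A_0(\xi)/(1+\xi^2)$ is integrable. So as $W\to\infty$, the interval $[W,W+1]$ contains a point $\xi$ with $-\ln A_0(\xi)=o(W^2)$.

Take $W=(1-\varepsilon)\omega$ with fixed $\varepsilon\in(0,1)$. For small $\Delta$,

$$A(\xi)=e^{-\xi^2/2}A_0(\xi)=\Delta^{(1-\varepsilon)^2+o(1)}\ge\Delta\xi/2 .$$

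Theorem 1(a) then gives $D^*(\Delta)\ge(1-\varepsilon)^2\Delta^2\omega^2/8$. Combined with (14), this shows $D^*(\Delta)\sim\Delta^2\ln(1/\Delta)/4$.

**Step 6: the success probability.** Let $N\Delta^2\ln(1/\Delta)\to\lambda$. Consider any sequence of pairs satisfying (2), and pass to a subsequence along which $ND\to\gamma$. By (14), $\gamma\le\lambda/4$. By Step 5, some sequence attains $\gamma=\lambda/4$. If $\gamma=0$, the success probability tends to $1/2$ by (5).

Suppose $\gamma>0$. The two classes have densities $w(1\pm r)$. By (14) and Hölder's inequality, under the respective class,

$$N\,\mathbb Er\to\pm\gamma,\qquad N\,\mathbb Er^2\to\gamma,\qquad N\,\mathbb E|r|^3\to0 .$$

By Lyapunov's theorem, the sum of $r$ over the observations converges in distribution to $\mathcal N(\pm\gamma,\gamma)$. The sum of $|r|^3$ tends to zero in probability. So the log-likelihood ratio satisfies

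$$\sum\ln\frac{1+r}{1-r}=2\sum r+o_{\mathbb P}(1).$$

The optimal attack thresholds this ratio at zero, and its success probability tends to $\Phi(\sqrt\gamma)$. The supremum over all pairs therefore tends to $\Phi(\sqrt\lambda/2)$. This limit is strictly increasing in $\lambda$ and equals $3/4$ at $\lambda_0$, which gives the asymptotics of $N^*$. ∎

### B.5 Proof of Theorem 4

**(a)** If $A(\omega)>0$, Theorem 1(a) gives $\liminf_{\Delta\to0}D^*(\Delta)/\Delta^2\ge\omega^2/8$. If $f$ is not band-limited, such $\omega$ can be taken arbitrarily large, and (3) gives $\Delta^2N^*(\Delta)\to0$.

Conversely, let $f$ be $\omega$-band-limited. It has bounded variation by (F2), and $V(\omega)=0$. Write $f=|\chi|^2$ as in (F4). By Plancherel's theorem,

$$H(f,f(\cdot-t))\le\|\chi-\chi(\cdot-t)\|_2\le|t|\omega/2 .$$

Theorem 1(b) now gives $\sqrt{D^*(\Delta)}\le7.5\,\Delta\omega$, and (3) completes the proof.

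**(b)** Let $Z\ge0$ and apply (F5) with $y=W$. The Poisson kernel gives mass $1/2$ to $\{|\omega|\ge W\}$, and $A$ is even with $A\le1$. Hence

$$\sup_{\omega\ge W}A(\omega)\ge(\mathbb Ee^{-WZ})^2 .$$

By Theorem 1(a), for every $W>0$,

$$D^*(\Delta)\ge\tfrac12\min\big\{(\mathbb Ee^{-WZ})^2,\;\Delta W/2\big\}^2. \tag{23}$$

Translate $Z$ so that its essential infimum is $0$. Then $\mathbb Ee^{-WZ}\ge\mathbb P(Z\le\varepsilon)e^{-\varepsilon W}$ for every $\varepsilon>0$, so $\mathbb Ee^{-WZ}=e^{-o(W)}$. Take $W=M\ln(1/\Delta)$ with $M$ fixed. The first term in the minimum is then $\Delta^{o(1)}$, and for small $\Delta$,

$$D^*(\Delta)\ge M^2\Delta^2\ln^2(1/\Delta)/8 .$$

Since $M$ is arbitrary, the claim follows from (3).

**(c)** Rescale so that $B=1$, and take $W=\frac14\ln(1/\Delta)$. By Jensen's inequality,

$$(\mathbb Ee^{-WZ})^2\ge e^{-2W}=\sqrt\Delta\ge\Delta W/2 .$$

So (23) gives $D^*(\Delta)\ge\Delta^2\ln^2(1/\Delta)/128$, and (3) gives the upper bound on $N^*$.

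For the sum of $n$ uniform delays, apply Lemma 5 with $Z_0=0$, $\omega=n$ and all $s_i=1$. Condition (13) holds because $e^{-n}\le\Delta$. Since $\Delta\le1/e$, we have $n\le2\ln(1/\Delta)$, and therefore

$$D^*(\Delta)\le C\Delta^2n^2\le4C\Delta^2\ln^2(1/\Delta).$$

The matching lower bound on $N^*$ follows from (3). ∎
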